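\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\nemo}{\textsc{nemo}}

\title{Hebbian Assemblies Learn Distinguishable Finite State Machines\\ Without Being Shown the States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dabagia, Papadimitriou and Vempala showed that assemblies of neurons in the \nemo\ model can memorize a finite state machine, provided that a teacher activates the correct state assembly at both ends of every transition. We show that the states can be discovered without a teacher. We use a variant of \nemo\ with fixed random firing thresholds, non-plastic feedforward areas, one initially weak plastic fiber, and a sensory buffer of $\ell+1$ symbols. The network hears strings generated from the start state of an unknown probabilistic machine with deterministic transitions, alphabet $\Sigma$, and at most $N$ states. We assume that any two states differ by at least $\mu$ in the probability of some continuation of length $\ell$. With any fixed confidence, a network of polynomial size forms fewer than $2N$ state assemblies, never uses one assembly for two states, and loses track of the state in only $\widetilde O(N|\Sigma|/\mu^2)$ strings over its whole lifetime. For alphabets of at least $35$ symbols and $\mu$ at most a small multiple of $1/\log N$, no algorithm can improve this bound by more than logarithmic factors. At a further cost of $\widetilde O(N^2)$ in the bound, the network forms a single assembly per state and then simulates the transitions it has learned on strings of any length. With a second plastic fiber and a source of noise, it also learns to generate strings of a given length from approximately the machine's distribution. Plasticity is never switched off, and the network never compares two candidate states.
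\end{abstract}

\section{Introduction}

Where do the brain's internal states come from? An animal in a maze, or a child listening to speech, receives only a sequence of stimuli. What matters for behavior is often absent from the current stimulus: which corridor this is, or whether the subject of the sentence was plural. To track such a variable, the brain must find out which histories are equivalent and give them a common representation.

\nemo\ \citep{papadimitriou2020} is a model in which this question can be made precise. It consists of areas of neurons, random synapses, a cap on the number of neurons that fire in each area, and Hebbian plasticity. \citet{dabagia2024} proved that it can learn to simulate a finite state machine (FSM). In their network, a state assembly and a symbol assembly together evoke an \emph{arc} assembly, and plasticity links the arc to the assembly of the next state. However, the state assemblies are designated in advance, and during training they are fired from outside. The teacher must therefore already know the machine. The same paper asks how probabilistic automata could be learned from streams of stimuli and then sampled. \citet{coin2024} did this for Markov chains, whose states are themselves stimuli. To our knowledge, no guarantee has been given in this model when the states are hidden.

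In this paper we remove the teacher, for machines whose states can be told apart by the statistics of their next $\ell$ symbols. The mechanism resembles classical conditioning. While an arc is unfamiliar, it is paired with a random cap that depends only on the next $\ell$ symbols. Its synapses grow, and neurons of the state area begin, one after another, to respond to the arc alone. When enough of them respond, an interneuron ends the pairing. The responding neurons are from then on the assembly of the next state.

Two arcs that lead to the same hidden state are trained at different times and on different examples. Nevertheless they usually arrive at \emph{exactly the same set of neurons}. The order in which neurons start to respond is governed by their thresholds and by the distribution of the future, and the two arcs share both. Arcs that lead to different states arrive at different sets. Thus equivalent histories merge, although nothing in the network tests whether they are equivalent.

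We prove four results, in the variant of \nemo\ described below. The network learns every distinguishable probabilistic FSM from unlabelled strings, and whenever it reports a state, the report is correct (Theorem~\ref{thm:main}). For large alphabets and small distinguishability, the number of strings on which it fails to report is optimal among all algorithms, up to logarithmic factors (Theorem~\ref{thm:lower}). From words labelled only by acceptance or rejection, it learns the minimal automaton of a regular language, and does so efficiently when short words separate the states and no transition is rare (Corollary~\ref{cor:regular}). Finally, an extension of the network generates approximate samples from the machine it has heard (Theorem~\ref{thm:generate}).

\subsection{The Neural Model}

Fix a connection probability $p\in(0,1)$. Throughout, $c$ and $C$ denote small and large positive constants that depend only on $p$. The same holds for constants in $O(\cdot)$ and for degrees of polynomials.

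\paragraph{Brain areas.} An area is a set of neurons together with a cap size. A \emph{fiber} from one area to another contains each possible synapse independently with probability $p$. We write $e(X,j)$ for the number of synapses from a set $X$ to a neuron $j$. Each neuron $j$ has a threshold
\[
\theta_j=2^{\xi_j}/64,
\]
where the $\xi_j$ are independent, uniform on $[0,1]$, and drawn once. Input areas are driven directly by stimuli.

\paragraph{The dynamical system.} The \emph{drive} of a neuron is the total weight of its synapses from neurons that fired on the previous step, minus its threshold. In an area with cap size $k$, the neurons with positive drive fire, unless there are more than $k$ of them, in which case the $k$ with the largest drive fire. A fiber is either \emph{fixed}, with all weights equal to $1$, or \emph{plastic}. A plastic synapse from $i$ to $j$ is multiplied by $1+\beta$ whenever $j$ fires one step after $i$. This rule applies at all times, and there is no homeostasis.

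If all fibers into an area are fixed, the thresholds only break ties and keep neurons without input silent. Such an area performs the usual $k$-cap.

\paragraph{Long-range interneurons.} As in \citet{dabagia2024}, a population of interneurons can be recruited by activity elsewhere, and can then inhibit or disinhibit an area for a fixed number of steps. We use one such population.

\paragraph{Differences from the original model.} Our model differs from that of \citet{dabagia2024} in four ways. Neurons have thresholds. Area sizes and plasticity vary across the network, as they do in \citet{mitropolsky2025}, and most fibers have no plasticity. Plastic synapses start out weaker than fixed ones. There are no synapses within an area, so recurrence arises only through a loop of areas. We also assume a sensory buffer, described in Section~\ref{sec:network}.

\subsection{Related work}

Provable learning in \nemo\ includes the classification of well-separated stimuli \citep{dabagia2022} and the two results discussed above \citep{dabagia2024,coin2024}. We take the loop of states and arcs from \citet{dabagia2024}. \citet{mitropolsky2025} demonstrate the acquisition of word meanings and word order by simulation. The effect of a random projection and cap on overlaps was studied by \citet{papadimitriou2019}. Our Lemma~\ref{lem:separate} also uses the square-root growth of small differences, which is familiar from balanced binary networks \citep{vreeswijk1998}.

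\paragraph{Learning automata.} The identification of a state with the distribution of its future underlies causal states \citep{crutchfield1989} and state-merging algorithms. Distinguishability was introduced by \citet{ron1998}, and \citet{clark2004} proved that distinguishable machines are learnable in polynomial time. Without some such assumption, the problem is as hard as learning noisy parities \citep{kearns1994}. Like the algorithm of Clark and Thollard, our network gathers futures at the first unknown transition of each string. Their algorithm then tests the candidate against the known states. So do the streaming versions that store futures in sketches \citep{balle2014,baumgartner2022}. Our network has no list of known states and performs no such tests. Our criterion of success is a form of the ``knows what it knows'' criterion of \citet{li2008}.

Two earlier ideas replace the tests. Selecting neurons by the ratio of a fixed random number to a frequency is coordinated sampling, as in min-wise hashing \citep{broder1997} and priority sampling \citep{duffield2007}. Using shared randomness to obtain identical outputs from independent samples is the principle of replicable learning \citep{impagliazzo2022}. We show that Hebbian synapses and unequal thresholds carry out both.

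\paragraph{Hidden states in neuroscience.} \citet{sun2025} found that hippocampal activity comes to resemble a state machine for the task being learned. Models of such learning include clone-structured graphs \citep{george2021} and the Tolman--Eichenbaum machine \citep{whittington2020}, trained by expectation maximization and gradient descent respectively. \citet{kappel2014} relate plasticity in winner-take-all circuits to approximate expectation maximization for hidden Markov models. These works do not prove that the true states are recovered. There is also evidence that differences in excitability help determine which neurons join a memory \citep{josselyn2018}, which is the role that thresholds play here.

\section{Discovering states with assemblies}

\subsection{The task and the network}\label{sec:network}

\paragraph{Probabilistic finite state machines.} A \emph{machine} consists of a finite set of states $Q$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, a start state $q_0$, a transition function $\delta\colon Q\times\Sigma\to Q$, and a distribution $\pi_q$ on $\Sigma$ for each state $q$. At time $t\ge1$ it emits $x_t\sim\pi_{q_{t-1}}$ and moves to $q_t=\delta(q_{t-1},x_t)$. We call an element of $\Sigma^\ell$ a \emph{window}, and write $P_q$ for the distribution of the next $\ell$ symbols from state $q$. The machine is \emph{$(\ell,\mu)$-distinguishable} if
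\[
\max_{w\in\Sigma^\ell}|P_q(w)-P_{q'}(w)|\ge\mu\qquad\text{for all }q\ne q'.
\]
This is a condition on the future only. The current state may depend on symbols arbitrarily far in the past.

\paragraph{Stimuli.} There are input areas $I_0,\dots,I_\ell$. In each of them, the symbols of $\Sigma$ and a start symbol $x_0=\triangleright$ are represented by distinct nonempty sets of at most $b$ neurons. Time is divided into \emph{cycles} of $d+1$ steps, called phases $0,\dots,d$. During phases $0,1,2$ of cycle $t$, area $I_i$ shows $x_{t+i}$. In the other phases the input areas are silent. Thus the input areas form a buffer of the last $\ell+1$ symbols heard, and the network processes the oldest one.

An \emph{episode} of length $L$ presents an independent run of the machine. It starts from rest with cycle $0$, and all activity stops after phase $2$ of cycle $L+1$. The episode \emph{uses} the transitions $(q_{t-1},x_t)$ with $1\le t\le L$. The lengths of the episodes are arbitrary and fixed in advance.

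\paragraph{Architecture.} The state area $S$ has $8h$ neurons and cap size $2h$. All other brain areas have $n$ neurons and cap size $k$. They form two chains:
\[
(S,I_0)\to A_1\to\cdots\to A_d\Rightarrow S,
\qquad\qquad
(I_1,\dots,I_\ell)\to F_1\to\cdots\to F_{d+2}\to S.
\]
Only the fiber marked $\Rightarrow$ is plastic. Its initial weights are $1/(64kp)$, and $1+\beta=2^{1/m}$ for an integer $m$. We take
\[
d=\lceil\log_2\log_2M\rceil+4,\qquad M=2h+\ell b+1.
\]

The interneuron population is \emph{active} in a cycle if, at the onset of the stimulus (phase $0$), either $\triangleright$ is shown or at least $h$ neurons of $S$ fire. When active, it disinhibits $A_1$ and inhibits $F_{d+2}$ during phases $1,2,3$. At all other times $A_1$ is inhibited and $F_{d+2}$ is not.

If at least $h$ neurons of $S$ fire in phase $0$ of cycle $t+1$, we call that set the \emph{report} after $x_1\cdots x_t$. An episode of length $L$ is \emph{lost} if the report is missing for some $0\le t\le L$. Table~\ref{tab:timing} shows the two ways in which $S$ can respond to an arc.

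\begin{table}[h]
\centering
\begin{tabular}{c|l|l}
Phase & Familiar arc & Unfamiliar arc\\\hline
0 & $S$ fires the report & fewer than $h$ neurons of $S$ fire\\
1 & the report again; $F_{d+2}$ is inhibited & the same neurons; $F_{d+2}$ fires\\
2 & the report again & $S$ fires a cap determined by $x_{t+1}\cdots x_{t+\ell}$
\end{tabular}
\caption{The response in cycle $t+1$ to the arc formed in cycle $t$. After an unfamiliar arc, $A_1$ stays inhibited until the next episode.}
\label{tab:timing}
\end{table}

\subsection{Learning the states}

\begin{theorem}[State discovery]\label{thm:main}
Let $N,\ell\ge1$, $\mu,\epsilon\in(0,1]$ and $\eta\in(0,1/2)$, and put $\Lambda=\ln\frac{N|\Sigma|}{\mu\epsilon\eta}$. There are parameters $h,m,k,n$, polynomial in $N,|\Sigma|,\ell,b,1/\mu,1/\epsilon,1/\eta$, and a number
\[
K=O\!\left(\frac{N|\Sigma|\,\Lambda^3}{\mu^2\epsilon^2\eta^2}\right)
\]
with the following property. Present an infinite sequence of episodes from any $(\ell,\mu)$-distinguishable machine with $|Q|\le N$. With probability at least $1-\eta$ over the network and the episodes, there are nonempty families $\cC_q$ of subsets of $S$, with no set in two families and $\sum_{q\in Q}|\cC_q|<|Q|+\epsilon N$, such that:
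\begin{enumerate}[label=(\roman*)]
\item In every episode, a report after $x_1\cdots x_t$ belongs to $\cC_{q_t}$.
\item At most $K$ episodes are ever lost.
\item If $\epsilon=1/N$, each $\cC_q$ consists of a single assembly $S_q$. Stop training after more than $K$ episodes, and present in $I_0$ alone the symbol $\triangleright$ followed by a string of any length. If each transition of this string was used in more than $K$ training episodes, then the network reports $S_{q_t}$ after every prefix $x_1\cdots x_t$.
\end{enumerate}
\end{theorem}

The bound $K$ does not depend on the lengths of the episodes or on how rare any transition is. For constant $\eta$, the choice $\epsilon=1$ gives fewer than $2N$ assemblies and $K=\widetilde O(N|\Sigma|/\mu^2)$. The choice $\epsilon=1/N$ gives one assembly per state and $K=\widetilde O(N^3|\Sigma|/\mu^2)$. Part (iii) shows that the buffer is needed only for learning.

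\subsection{Optimality}

Properties (i) and (ii) make sense for any online algorithm that may assign a name to each prefix it reads. The next theorem shows that, at $\epsilon=1$ and constant $\eta$, the network is nearly as economical with data as any such algorithm.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $N=2^{D+2}$ for an integer $D\ge2$, let $|\Sigma|\ge35$, and let $0<\mu\le\min\{c_0,1/D\}$. Consider an online algorithm, of unlimited computational power, that receives episodes of length $D+1$. Suppose that for every $(D+2,\mu)$-distinguishable machine with $N$ states, with probability at least $1/2$, it uses at most $2N$ different reports, never uses one report for two states, and loses at most $K$ episodes. Then
\[
K\ge c_0N|\Sigma|/\mu^2.
\]
\end{theorem}

\subsection{Learning regular languages}

We return to the setting of \citet{dabagia2024}. An automaton reads a word followed by an end symbol $\square$, and moves to an accepting state $q_A$ or a rejecting state $q_R$.

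A \emph{labelled example} is produced as follows. Before each letter the word ends with probability $\kappa\le1/2$, and otherwise the letter is uniform in $\Sigma$. The word is followed by $\square$ and then by repetitions of its verdict, $\oplus$ or $\ominus$.

\begin{corollary}[FSM learning without state labels]\label{cor:regular}
Suppose the minimal automaton of a language has at most $N$ states, any two of which are separated by a word of length at most $r$. Suppose an episode of labelled examples uses each of its transitions, including those on $\square$, with probability at least $\lambda$. Take the network and the number $K$ of Theorem~\ref{thm:main} for $N+2$ states, the alphabet $\Sigma\cup\{\square,\oplus,\ominus\}$, and
\[
\ell=r+2,\qquad \mu=\kappa(2|\Sigma|)^{-r},\qquad \epsilon=1/(N+2).
\]
After $CK/\lambda$ episodes, with probability at least $1-2\eta$, the network has one assembly for each state and simulates the automaton on every word of every length. In particular, after $\square$ it reports $S_{q_A}$ if the word is in the language and $S_{q_R}$ otherwise.
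\end{corollary}

Small $r$ is typical. For \emph{any} transition graph on $N$ states and a uniformly random set of accepting states, $r=\lceil\log_2(N^2/\eta)\rceil$ suffices with probability at least $1-\eta$. This observation goes back to \citet{trakhtenbrot1973}, see also \citet{freund1997}, and we include a short proof. For a fixed alphabet it makes $1/\mu$ polynomial in $N$, $1/\eta$ and $1/\kappa$.

\paragraph{An illustrative FSM.} \citet{dabagia2024} teach their network to recognize decimal multiples of $3$ by supplying an assembly for each remainder. Any two remainders are separated by one further digit, so $r=1$. Our network receives only numerals and verdicts, and forms the three remainder assemblies itself.

\subsection{Generating sequences}

To let the network produce strings, we add an input area $Z$ of $n_Z$ neurons. In each cycle, one uniformly random neuron of $Z$ fires during phases $0,1,2$. We also add an output area $O$, with $8h$ neurons and cap size $2h$, and two chains of areas of size $n$ and cap size $k$:
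\[
(S,I_0,Z)\to G_1\to\cdots\to G_{d-1}\Rightarrow O,
\qquad\qquad
I_1\to H_1\to\cdots\to H_{d-1}\to O.
\]
The interneurons gate $G_1$ exactly as they gate $A_1$. The new plastic fiber learns in one trial: its initial weights are $1/(64k)$ and its multiplier is $128k^2$.

Let $O_\sigma$ be the cap that the symbol $\sigma$ in $I_1$ evokes in $O$. In a \emph{free run}, the areas $I_1,\dots,I_\ell$ are silent and cycle $0$ shows $\triangleright$. If $O_\sigma$ fires in phase $d$, the network \emph{utters} $\sigma$ and hears it in $I_0$ in the next cycle.

\begin{theorem}[Generation]\label{thm:generate}
In the setting of Theorem~\ref{thm:main} with $\epsilon=1/N$, let $L\ge1$ and $\gamma\in(0,1)$. Take $n_Z=\lceil CL^2(|\Sigma|+\Lambda)/\gamma^2\rceil$, and let $k,n$ be suitable polynomials that now also involve $L$ and $1/\gamma$. Train on
\[
T\ge \frac{CN|\Sigma|}{\gamma}\left(K+n_Z\ln\frac{n_ZN|\Sigma|}{\eta}\right)
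\]
episodes of length $L$. With probability at least $1-2\eta$, the distribution of the first $L$ symbols of a free run is within total variation distance $\gamma$ of the distribution of $x_1\cdots x_L$.
\end{theorem}

\section{Proofs}

\paragraph{Proof sketches.} A chain of fixed areas maps distinct inputs to disjoint caps (Lemma~\ref{lem:separate}). Consequently each arc has its own plastic synapses, and each window evokes an essentially independent random cap in $S$. Averaging these caps over the futures of a state gives a vector of firing frequencies, and distinct states have well-separated vectors (Lemma~\ref{lem:profiles}). The synapses of an arc estimate this vector, and the thresholds round it to a set of neurons. Lemma~\ref{lem:round} shows that all accurate estimates round into one small family of sets, which usually has a single member. These families are determined before any string is heard, and they do not depend on the chain $A_1,\dots,A_d$. This is what allows us to analyze the closed loop for unlimited time.

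We use the inequalities of \citet{hoeffding1963}, including their versions for maxima of partial sums and for sampling without replacement.

\begin{lemma}[Separation]\label{lem:separate}
Let $M\ge2$, $\zeta\in(0,1/2)$ and $g\ge\log_2\log_2M+2$. Consider a chain of $g$ areas joined by fixed fibers, with $k\ge(Mg/\zeta)^C$ and $n\ge k^C$. Let $X\ne Y$ be nonempty sets of at most $M$ neurons that give input to the first area. With probability at least $1-\zeta$, the caps that $X$ and $Y$ evoke in the last area have size $k$ and are disjoint.
\end{lemma}

\begin{proof}
Each area has its own synapses and thresholds, so we analyze one area at a time, and write $X,Y$ for its two inputs. For a neuron $j$, put $U=e(X,j)$ and $V=e(Y,j)$.

For $\alpha\in\{k/n,2k/n\}$, choose $\tau$ with $\Pr[U-\theta_j\ge\tau]=\alpha$, and let $X^\alpha$ be the set of neurons whose drive is at least $\tau$. Define $Y^\alpha$ in the same way. Given $\theta_j$, the event $j\in X^\alpha$ is the event $U\ge u$, where $u=\lceil\tau+\theta_j\rceil$. We have
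\begin{equation}\label{eq:cutoff}
\Pr[U\ge u+1]\le\alpha\qquad\text{and}\qquad u>|X|p.
\end{equation}
The first inequality holds because $U\ge u+1$ gives drive at least $\tau$ for every possible threshold. The second follows from the first, because $\inf_{a\ge1}\Pr[\Bin(a,p)>ap]>2k/n$. Values of $\theta_j$ with $u>|X|$ contribute nothing, and we ignore them below.

Members of $X^\alpha$ have positive drive. The cap of $X$ and the set $X^\alpha$ are nested, since both consist of the neurons of largest drive. By Chebyshev's inequality, the following hold except with probability $O(k^{-1/3})$. Both caps have size $k$. They lie in $X^{2k/n}$ and $Y^{2k/n}$ respectively. The fraction of the first cap that lies outside the second is at least
\begin{equation}\label{eq:transfer}
\Pr[j\notin Y^{k/n}\mid j\in X^{k/n}]-3k^{-1/3}.
\end{equation}
The conditional probability in \eqref{eq:transfer} is symmetric in $X$ and $Y$.

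\emph{The first area.} Take $\alpha=k/n$, and assume without loss of generality that there is $y\in Y\setminus X$. Given $j\in X^\alpha$, the synapse from $y$ to $j$ is present with probability $p$. Given $j\in Y^\alpha$, it is present with probability $\E[V\mid j\in Y^\alpha]/|Y|$. By \eqref{eq:cutoff} applied to $Y$,
\[
\E[V\mid j\in Y^\alpha]\ge\E[V\mid V>|Y|p]\ge|Y|p+\E(V-|Y|p)_+\ge|Y|p+p(1-p).
\]
The last step uses Jensen's inequality to reduce to $|Y|=1$. The two probabilities for the synapse differ by at least $p(1-p)/M$, so the probability in \eqref{eq:transfer} is at least $p(1-p)/M$.

\emph{The middle areas.} Now $|X|=|Y|=k$. Suppose $|X\setminus Y|=r=\phi k$ with $\phi\ge c/M$, so that $r$ exceeds any required constant. Write $V-U=B'-B$, where $B=e(X\setminus Y,j)$ and $B'=e(Y\setminus X,j)$.

Condition on $\theta_j$ and on $U=v\ge u$. Then $B$ is hypergeometric, with mean at least $rp$ and variance at most $r/4$. Hence $B\ge rp-\sqrt r$ with probability at least $3/4$. Independently, $B'\le rp-2\sqrt r$ with probability at least $c$, by the central limit theorem. So $V\le U-\sqrt r$ with probability at least $c$.

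The binomial distribution is log-concave, so its hazard rate $\Pr[U=v]/\Pr[U\ge v]$ is nondecreasing in $v$. At the mode this rate is at least $c/\sqrt k$, and $u$ is at least the mode by \eqref{eq:cutoff}. Therefore
\[
\Pr[U<u+\sqrt r\mid U\ge u]\ge1-(1-c/\sqrt k)^{\sqrt r}\ge c'\sqrt\phi.
\]
Combining the two estimates gives $\Pr[V<u\mid U\ge u]\ge c\sqrt\phi$.

Let $\phi_i$ be the fraction of one cap that lies outside the other in area $i$. By \eqref{eq:transfer} and the lower bound on $k$, there is a constant $c_1>0$ with $\phi_1\ge c_1^2/M$ and $\phi_{i+1}\ge c_1\sqrt{\phi_i}$. By induction $\phi_i\ge c_1^2M^{-2^{1-i}}$. In particular $\phi_{g-1}\ge c_1^2/2$.

\emph{The last area.} Take $\alpha=2k/n$ and $\phi\ge c_1^2/2$. Condition on $\theta_j$, and put $z=u-kp>0$. For $v\ge u$,
\[
\Pr[U=v+1]\le\frac{kp}{u}\Pr[U=v]\le\Bigl(1-\frac zk\Bigr)\Pr[U=v].
\]
Hence $\Pr[U>u+\phi z/2\mid U\ge u]\le e^{-\phi z^2/(2k)}$. If instead $U=v\le u+\phi z/2$, then
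\[
\E[V\mid U=v]=kp+(1-\phi)(v-kp)\le u-\phi z/2.
\]
Given $U$, Hoeffding's bounds for $B$ and $B'$ show that $V$ exceeds its mean by $x$ with probability at most $e^{-x^2/r}$. Together these give
\begin{equation}\label{eq:last}
\Pr[V\ge u\mid U\ge u]\le2e^{-\phi z^2/(4k)}.
\end{equation}

If $u=k$, then $z^2/k=(1-p)^2k$. Otherwise, the standard lower bound on binomial probabilities and \eqref{eq:cutoff} give
\[
\frac{1}{k+1}\exp\Bigl(-\frac{z^2}{kp(1-p)}\Bigr)\le\Pr[U=u]\le\frac kp\Pr[U=u+1]\le\frac{2k^2}{pn}.
\]
In either case \eqref{eq:last} is at most $k^{-2}$ when $C$ is large. Then $\E|X^\alpha\cap Y^\alpha|\le2/k$, so the caps are disjoint except with probability $O(k^{-1/3})$. The total probability of failure is $O(gk^{-1/3})\le\zeta$.
\end{proof}

For a window $w$, let $F_w$ be the cap it evokes in $F_{d+2}$. Let $E_w$ be the set of the $2h$ neurons $j\in S$ with the largest $e(F_w,j)$. In this definition, ties are broken at random, independently for each $w$. The \emph{profile} of a state $q$ is
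\[
f^q=\sum_wP_q(w)\one_{E_w}\in[0,1]^S.
\]
Its entries sum to $2h$, and it is independent of the thresholds in $S$. The next lemma shows that profiles inherit distinguishability, even when there are far more windows than neurons.

\begin{lemma}[Profiles]\label{lem:profiles}
Suppose the chain $F_1,\dots,F_{d+2}$ satisfies the hypotheses of Lemma~\ref{lem:separate}. For states $q\ne q'$ of an $(\ell,\mu)$-distinguishable machine, $\|f^q-f^{q'}\|_1\ge\mu h/2$ with probability at least $1-8\zeta/\mu-e^{-h/4}$.
\end{lemma}

\begin{proof}
Choose $w^*$ such that $\Delta=P_q(w^*)-P_{q'}(w^*)$ has $|\Delta|\ge\mu$. Let $W$ be the set of windows $w\ne w^*$ with $F_w\cap F_{w^*}\ne\emptyset$. By Lemma~\ref{lem:separate} and Markov's inequality, $P_q(W)+P_{q'}(W)\le\mu/4$ except with probability $8\zeta/\mu$. Fix a chain for which this holds, and write
\[
f^q-f^{q'}=\Delta\one_{E_{w^*}}+y+y_W,
\]
where $y_W$ is the contribution of the windows in $W$. Then $\|y_W\|_1\le\mu h/2$. The set $E_{w^*}$ is a uniform $2h$-subset of $S$. It is independent of $y$, because the two depend on different synapses.

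Given $y$, call a $2h$-set $E$ \emph{bad} if $\|\Delta\one_E+y\|_1<\mu h$. By the triangle inequality, any two bad sets share more than $h$ neurons. A uniform $2h$-set shares $h/2$ neurons with a fixed one on average, and shares more than $h$ with probability at most $e^{-h/4}$. So $E_{w^*}$ is bad with probability at most $e^{-h/4}$, and the lemma follows.
\end{proof}

We next describe the rounding. Let $f\in[0,1]^S$ have sum $2h$, and let $0<\rho\le1/(48h)$. For $s\ge0$ define
\[
\In_f(s)=\{j:\xi_j\le sf_j-\rho\},\qquad
\Out_f(s)=\{j:\xi_j\le sf_j+\rho\}.
\]
Both sets grow with $s$. They will be inner and outer bounds on the set that responds to an arc after about $sm$ pairings. Call $f$ \emph{regular} if
\[
|\Out_f(1/4)|<h\le|\In_f(3/4)|\qquad\text{and}\qquad|\Out_f(3/4)|\le2h.
\]
For regular $f$, let $s^-$ be the least $s$ with $|\Out_f(s)|\ge h$, and let $s^+$ be the least $s$ with $|\In_f(s)|\ge h$. Then $1/4<s^-\le s^+\le3/4$. Define
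\[
\cC(f)=\bigl\{R\subseteq S:\ |R|\ge h,\ \In_f(s)\subseteq R\subseteq\Out_f(s)\text{ for some }s\in[s^-,s^+]\bigr\}.
\]
This family contains $\In_f(s^+)$, and its members have at most $2h$ neurons.

\begin{lemma}[Rounding]\label{lem:round}
Fix $f,f'\in[0,1]^S$, each with sum $2h$. Over the choice of thresholds in $S$:
\begin{enumerate}[label=(\alph*)]
\item $f$ is regular with probability at least $1-3e^{-h/36}$.
\item $\E\bigl[(|\cC(f)|-1)\one_{f\text{ regular}}\bigr]\le192\rho h$.
\item If $\|f-f'\|_1\ge\mu h/2$ and $\mu h\ge32$, the probability that both are regular and $\cC(f)\cap\cC(f')\ne\emptyset$ is at most $(130/\mu)e^{-\mu h/32}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s\le1$, each of $|\In_f(s)|$ and $|\Out_f(s)|$ is a sum of $8h$ independent indicators, with mean within $8h\rho\le1/6$ of $2hs$. Each of the three conditions fails only after a deviation of at least $h/3$. Apply Hoeffding's inequality.

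(b) Suppose $f$ is regular, and drop the subscript $f$. Almost surely no two neurons enter $\In$ or $\Out$ at the same positive time. Hence $|\Out(s^-)|=|\In(s^+)|=h$. Let $j^*$ be the neuron that enters $\Out$ at time $s^-$, and put
\[
J^-=\Out(s^-)\setminus\bigl(\In(s^-)\cup\{j^*\}\bigr),\qquad
J^+=\Out(s^+)\setminus\In(s^+).
\]
Every member of $\cC(f)$ strictly contains $\In(s^-)$, which has size $h-1-|J^-|$. It is contained in $\Out(s^+)$, which has size $h+|J^+|$. Therefore
\begin{equation}\label{eq:count}
|\cC(f)|-1\le2^{1+|J^-|+|J^+|}-2\le(4^{|J^-|}-1)+(4^{|J^+|}-1).
\end{equation}

Fix a nonempty set $J\subseteq S$. If $J\subseteq J^-$, then $s^-$ equals the first time at which $\Out(s)\setminus J$ has $h-|J|$ elements. That time depends only on the thresholds outside $J$. Moreover, each $j\in J$ satisfies $|\xi_j-s^-f_j|\le\rho$. Conditioning on the thresholds outside $J$, we obtain
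\[
\Pr[f\text{ regular},\ J\subseteq J^-]\le(2\rho)^{|J|}.
\]
If $J\subseteq J^+$, then $s^+$ equals the first time at which $\In(s)\setminus J$ has $h$ elements, and the same bound follows.

Finally, $4^{|J^\pm|}-1=\sum_{\emptyset\ne J\subseteq J^\pm}3^{|J|}$. So each of the two terms in \eqref{eq:count} contributes at most $(1+6\rho)^{8h}-1\le96\rho h$ to the expectation.

(c) Since $f$ and $f'$ have equal sums, $\sum_j(f_j-f'_j)_+\ge\mu h/4$. Put $\nu=\mu/128$, and cover $[1/4,3/4]$ by $\lceil64/\mu\rceil$ intervals $[s_0,s_0+\nu]$ with $s_0\in[1/4,3/4]$. For one such interval, consider the independent events
\[
(s_0+\nu)f'_j+\rho<\xi_j\le s_0f_j-\rho\qquad(j\in S).
\]
Their probabilities sum to at least
\[
s_0\sum_j(f_j-f'_j)_+-2h\nu-16h\rho\ \ge\ \frac{\mu h}{16}-\frac{\mu h}{64}-\frac13\ \ge\ \frac{\mu h}{32}.
\]
So one of them occurs, except with probability $e^{-\mu h/32}$. In that case $\In_f(s)\not\subseteq\Out_{f'}(s)$ for every $s$ in the interval. Take a union bound over the intervals and over the two orders of $f$ and $f'$.

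Now suppose a set $R$ belongs to $\cC(f)$ with time $s$ and to $\cC(f')$ with time $s'$, where $s\ge s'$ without loss of generality. Then $\In_f(s)\subseteq R\subseteq\Out_{f'}(s')\subseteq\Out_{f'}(s)$, which we have just excluded.
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose, in this order and with each constant sufficiently large,
\[
h=\Bigl\lceil\frac{C\Lambda}{\mu}\Bigr\rceil,\qquad
\rho=\frac{\epsilon\eta}{2000h},\qquad
m=\Bigl\lceil\frac{C\Lambda}{\rho^2}\Bigr\rceil,\qquad
K=3N|\Sigma|m,\qquad
\zeta=\frac{\mu\eta}{CK^2},
\]
and then $k=\lceil(KMd/\zeta)^C\rceil$ and $n=\lceil k^C\rceil$. These parameters have the stated sizes. We first fix some properties of the network and the data, and then follow the dynamics.

\emph{Step 1: the families.} Expose the chain $F_1,\dots,F_{d+2}$ and its fiber to $S$, and then the thresholds in $S$. By Lemma~\ref{lem:profiles} and Lemma~\ref{lem:round}(a,c), except with probability $\eta/10$, all profiles are regular and the families $\cC_q=\cC(f^q)$ are pairwise disjoint. By Lemma~\ref{lem:round}(b) and Markov's inequality, $\sum_q|\cC_q|<|Q|+\epsilon N$ except with a further probability $192\rho h/\epsilon\le\eta/10$.

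\emph{Step 2: the arcs.} For $R\in\cC_q$ and $\sigma\in\Sigma$, the \emph{arc} of $(R,\sigma)$ is the cap evoked in $A_d$ by $R$ together with $\sigma$ in $I_0$. Its \emph{target} is $\delta(q,\sigma)$. The \emph{start arc} is the cap evoked by $\triangleright$ alone, and its target is $q_0$. Write $q(a)$ for the target of an arc $a$.

There are at most $3N|\Sigma|$ arcs. Their inputs are distinct sets of at most $M$ neurons, chosen independently of the chain $A_1,\dots,A_d$. By Lemma~\ref{lem:separate} and Hoeffding's inequality, except with probability $\eta/10$, the arcs are pairwise disjoint $k$-sets and
\begin{equation}\label{eq:degree}
\Bigl|\log_2\frac{e(a,j)}{kp}\Bigr|\le\frac\rho3\qquad\text{for every arc $a$ and every }j\in S.
\end{equation}

\emph{Step 3: the samples.} Give each arc $a$ a stack of independent windows with distribution $P_{q(a)}$. Let $c_{a,j}(v)$ count the windows $w$ among the first $v$ of this stack for which $j\in E_w$. By Hoeffding's maximal inequality and the choice of $m$, except with probability $\eta/10$,
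\begin{equation}\label{eq:sample}
\bigl|c_{a,j}(v)-vf^{q(a)}_j\bigr|<\rho m/3\qquad\text{for all $a$, $j$ and }v\le m.
\end{equation}

Call a window $w$ \emph{clean} if the $8h$ numbers $e(F_w,j)$ are distinct. When $|F_w|=k$, two of these numbers coincide with probability $O(k^{-1/2})$. So a fixed window is unclean with probability at most $\zeta+Ch^2/\sqrt k$. Given the network, the probability of an unclean window among the first $m$ of some stack is at most $K\sum_qP_q(\text{unclean})$. The expectation of this bound is at most $KN(\zeta+Ch^2/\sqrt k)\le\eta/10$. Thus all the properties in Steps 1--3 hold with probability at least $1-\eta$.

\emph{Step 4: each stack leads into its family.} Define the increasing sets
\[
R_a(v)=\Bigl\{j\in S:\ \xi_j<\frac{c_{a,j}(v)}m+\log_2\frac{e(a,j)}{kp}\Bigr\}.
\]
If the synapses from $a$ to $j$ have been strengthened exactly $c_{a,j}(v)$ times, then $a$ alone gives $j$ positive drive if and only if $j\in R_a(v)$.

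Let $f=f^{q(a)}$. By \eqref{eq:degree}, \eqref{eq:sample} and $1/m\le\rho/3$,
\begin{equation}\label{eq:sandwich}
\In_f(s)\subseteq R_a(v)\subseteq\Out_f(s)
\qquad\text{whenever }v\le m,\ \ s\ge0,\ \ \frac{v-1}m\le s\le\frac vm.
\end{equation}
Let $v_a$ be the first $v$ with $|R_a(v)|\ge h$. Regularity and \eqref{eq:sandwich} give $1\le v_a\le\lceil s^+m\rceil\le m$. Apply \eqref{eq:sandwich} with $v=v_a$ and $s=\min\{v_a/m,s^+\}$. It shows that $|\Out_f(s)|\ge h$, so $s\in[s^-,s^+]$. Hence
\begin{equation}\label{eq:mature}
R_a(v_a)\in\cC_{q(a)}.
\end{equation}

\emph{Step 5: the dynamics.} We maintain the following invariant between episodes. Each arc $a$ has consumed some number $v$ of windows from its stack. When it fires alone, it gives positive drive exactly to $R_a(v)$. Its synapses to each $j\notin R_a(v)$ have been strengthened exactly $c_{a,j}(v)$ times. Finally, the arc is of one of two kinds:
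\begin{itemize}
\item \emph{familiar}: $R_a(v)\in\cC_{q(a)}$;
\item \emph{unfamiliar}: $|R_a(v)|<h$, $v<m$, and none of its synapses has been strengthened more than $3v$ times.
\end{itemize}
Initially every arc is unfamiliar, with $v=0$. Since the arcs are disjoint, firing one of them does not change the synapses of another.

Suppose that in cycle $t$ the interneurons are active, and $A_1$ receives the input of an arc $a$ with $q(a)=q_t$ for three steps. This is the case for $t=0$. Then $a$ fires in phase $d$ of cycle $t$ and in phases $0,1$ of cycle $t+1$, so it drives $S$ in phases $0,1,2$. Put $w=x_{t+1}\cdots x_{t+\ell}$. Unless $F_{d+2}$ is inhibited, it fires $F_w$ in phases $1,2,3$ of cycle $t+1$, and so drives $S$ in phases $2,3,4$. Since $d\ge4$, it never drives $S$ in phase $0$ or $1$.

If $a$ is familiar, then $R_a(v)$ fires in phase $0$, because its size is between $h$ and $2h$. It is a correct report, and it activates the interneurons. These inhibit $F_{d+2}$, so the same set fires in phases $1$ and $2$. Only synapses into $R_a(v)$ are strengthened, which preserves the invariant. Area $A_1$ now receives $R_a(v)$ and $x_{t+1}$ for three steps, and this is the input of an arc with target $q_{t+1}$. None of this depends on the contents of $I_1,\dots,I_\ell$.

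It follows that the first $t\le L$ at which an unfamiliar arc occurs is a stopping time for the output of the machine. At that time the machine is in state $q(a)$, so the window $w$ has conditional distribution $P_{q(a)}$. We may therefore take $w$ from the top of the stack of $a$, and continue the run from the state to which $w$ leads. This coupling does not change the distribution of the episodes. (If the invariant ever fails, generate all later episodes directly.)

If $a$ is unfamiliar, then $R_a(v)$ fires in phases $0$ and $1$, and the interneurons stay inactive. In phase $2$, the input from $a$ to any neuron is at most
\[
\frac{e(a,j)}{64kp}\,2^{(3v+2)/m}\le\frac{2\cdot8}{64}=\frac14.
\]
Thresholds are at most $1/32$, and the inputs from $F_w$ are distinct integers because $w$ is clean. So exactly $E_w$ fires in phase $2$. Members of $R_a(v)$ keep their positive drive from $a$. The synapses to every other neuron $j$ have now been strengthened $c_{a,j}(v+1)$ times, and no synapse was strengthened more than three times during this visit. Thus the invariant holds with $v+1$ in place of $v$. By \eqref{eq:mature}, the arc becomes familiar when $v+1=v_a$. For the rest of the episode $S$ is silent in phase $0$, so $A_1$ stays inhibited and no further arc fires.

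This proves the invariant for all time, and with it (i). Each lost episode consumes one window, and each of the at most $3N|\Sigma|$ arcs consumes at most $m$. This proves (ii).

For (iii), the choice $\epsilon=1/N$ forces $|\cC_q|=1$ for every $q$, so each transition has a single arc. A transition used in more than $K$ episodes was used in one that was not lost. Its arc is therefore familiar, and the same holds for the start arc. The familiar case above now applies at every step of the test string.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Sigma=\{0,1,\#\}\cup\Gamma$ with $|\Gamma|\ge32$, and assume $c_0\le1/4$. A \emph{door} is a string $ug$ with $u\in\{0,1\}^D$ and $g\in\Gamma$. There are $X=2^D|\Gamma|\ge8N$ doors. For each $B\in\{0,1\}^X$ we define a machine with $N$ states of three kinds.
\begin{itemize}
\item There is a \emph{tree state} for each binary string $u$ of length at most $D$, and the empty string is the start state. State $u$ emits $\#$ with probability $1/D$ and then moves to $\bar u$. Otherwise, if $|u|<D$, it emits a uniform bit and appends it to $u$. If $|u|=D$, it emits a uniform $g\in\Gamma$ and moves to coin $B_{ug}$.
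\item The \emph{copy} $\bar u$ emits the last bit of $u$ and moves to the copy of the parent of $u$. The copy of the empty string emits $\#$ forever.
\item \emph{Coin} $i\in\{0,1\}$ emits two fixed letters of $\Gamma$ with probabilities $1/2\pm i\mu$, and moves to the copy of the empty string.
\end{itemize}
Transitions of probability zero are arbitrary.

This machine is $(D+2,\mu)$-distinguishable. Each copy produces its own window with probability $1$, while no other kind of state gives any window probability above $3/4$. Tree state $u$ produces $\#$, then $u$ reversed, then $\#\cdots\#$ with probability $1/D$. The other tree states and the coins never produce this window. The two coins differ by $\mu$.

Choose $B$ uniformly, and run the algorithm for $T=\lceil C_0(K+X)\rceil$ episodes, where $C_0$ is a large absolute constant. An episode begins with a given door with probability $(1-1/D)^{D+1}/X\ge1/(8X)$. By a Chernoff bound and a union bound over at most $2^X$ sets, with probability at least $3/4$, every set of $X/2$ doors begins more than $K$ episodes.

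With probability at least $1/4$, both this event and the guarantee of the algorithm hold. Then at least half of the doors have received a report, and doors with the same report have the same bit of $B$. So $B$ lies in a list of at most $2^{2N+X/2}\le2^{3X/4}$ vectors, determined by the episodes and the algorithm's own randomness. By Fano's inequality for lists, the mutual information between $B$ and the episodes is at least $\frac14\cdot\frac X4-1\ge X/32$ bits.

On the other hand, an episode contains at most one coin toss. Its Kullback--Leibler divergence from an episode with $B=0$ is therefore at most $4\mu^2$ nats. Hence the mutual information is at most $6\mu^2T$ bits, and $T\ge X/(192\mu^2)$. Since $X\ge N|\Sigma|/5$, the theorem follows when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
Labelled examples are the output of a machine whose states are those of the minimal automaton, together with $q_A$ and $q_R$, which emit $\oplus$ and $\ominus$ forever. Suppose a word $u$ with $|u|\le r$ separates two states. Then the window $u\,\square\oplus\cdots\oplus$ has probability at least $\mu$ from one of them and probability $0$ from the other. The constant windows distinguish $q_A$ and $q_R$ from all other states. So Theorem~\ref{thm:main} applies. By a Chernoff bound and $K\ge\Lambda$, except with probability $\eta$, every transition of the automaton is used in more than $K$ of the episodes. Part (iii) of the theorem gives the conclusion.

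It remains to justify the remark about random accepting sets. Fix states $q\ne q'$. Let $\sim_i$ be the equivalence relation generated by the pairs $(\delta(q,u),\delta(q',u))$ with $|u|\le i$. No word of length at most $i$ separates $q$ and $q'$ exactly when the accepting set is a union of classes of $\sim_i$. If $\sim_i$ equals $\sim_{i+1}$, then it is preserved by all transitions and never changes again. So if $q$ and $q'$ are first separated by a word longer than $r$, the relations $\sim_0,\dots,\sim_r$ are distinct, and $\sim_r$ has at most $N-r-1$ classes. A random set is a union of these classes with probability at most $2^{-r-1}$. Take a union bound over pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generate}]
During training, the new areas send no input to the original network. So the proof of Theorem~\ref{thm:main} applies unchanged, and its conclusions fail with probability at most $\eta$. There are at most $N|\Sigma|+1$ arcs.

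For an arc $a$ and $z\in Z$, let $G_{a,z}$ be the cap evoked in $G_{d-1}$ by the input of $a$ together with $z$. Let $H_\sigma$ be the cap evoked in $H_{d-1}$ by $\sigma$. For suitable polynomial $k$ and $n$, the following hold except with probability $\eta/4$:
\begin{itemize}
\item the $G_{a,z}$ are pairwise disjoint $k$-sets, and so are the $H_\sigma$ (Lemma~\ref{lem:separate});
\item every neuron of $O$ has a synapse from every $G_{a,z}$;
\item for each $\sigma$, the numbers $e(H_\sigma,j)$ with $j\in O$ are distinct;
\item the sets $O_\sigma$ are distinct.
\end{itemize}
For the last item, note that disjoint sets $H_\sigma$ rank the neurons of $O$ independently and uniformly. A coincidence therefore has probability at most $|\Sigma|^2/\binom{8h}{2h}$.

Suppose $G_{a,z}$ fires for the first time in cycle $t$ of some episode. It fires together with $H_y$, where $y=x_{t+1}$, and it contributes at most $1/64$ to any input. So $O_y$ fires. From then on, $G_{a,z}$ gives each neuron of $O_y$ input at least $2k$, while any other neuron receives at most $k+1/64$ in total. Hence $G_{a,z}$ always evokes $O_y$. We say that $(a,z)$ \emph{stores} the symbol $y_{a,z}=y$.

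While the invariant of Step 5 holds, the first use of $(a,z)$ is a stopping time at which the machine is in state $q(a)$. As with the stacks, we may therefore take the symbols $y_{a,z}$ from a table drawn in advance, with independent entries $y_{a,z}\sim\pi_{q(a)}$. Apply Hoeffding's inequality to each subset of $\Sigma$. Except with probability $\eta/4$, for every arc $a$ the empirical distribution of $(y_{a,z})_{z\in Z}$ is within total variation distance $\gamma/(2L)$ of $\pi_{q(a)}$.

Call a transition \emph{frequent} if an episode uses it with probability at least $\gamma/(2N|\Sigma|)$. Put $v=n_Z\ln(8n_ZN|\Sigma|/\eta)$. By a Chernoff bound, except with probability $\eta/4$, every frequent transition is used in more than $K+v$ episodes. At most $K$ episodes are lost, so its arc is familiar and has fired in more than $v$ cycles. The same holds for the start arc. The noise in $Z$ is independent of which arcs fire. Hence, except with probability $(N|\Sigma|+1)n_Ze^{-v/n_Z}\le\eta/4$, each of these arcs stores a symbol for every $z$.

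Fix a trained network with all these properties, and couple a free run with a run of the machine. Suppose the two runs agree so far and have used only frequent transitions. Then the target of the current arc $a$ is the state of the machine, and the network utters $y_{a,z}$ for a fresh uniform $z$. The next symbols can thus be made to agree except with probability $\gamma/(2L)$. The machine uses an infrequent transition within $L$ steps with probability at most $\gamma/2$. So the two strings differ with probability at most $\gamma$.
\end{proof}

\section{Discussion}

Earlier work showed that assemblies can run a finite state machine once they are given its states. We have shown that, for distinguishable machines and with the stated changes to the model, Hebbian plasticity can also supply the states. The synapses that do this need only a small dynamic range: the proof of Theorem~\ref{thm:main} is unchanged if they saturate at eight times their initial weight.

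The proof also shows that the possible assemblies of a state are fixed before learning begins, by the wiring, the thresholds and the distribution of the state's future. When $\epsilon=1/N$, the same network trained again on independent strings would, with high probability, form the same assemblies. Experience determines only when each of them becomes connected to the rest.

The results have clear limits. The bound on data is nearly optimal, but the sizes of the fixed areas are polynomials of large degree, which we have not tried to optimize, and we report no simulations. Firing is synchronous and noiseless, apart from the area $Z$. The separation of nearly equal inputs would amplify noise, so tolerating it requires a new argument. Each string also begins with a start symbol, and learning from one unbroken stream would require the network to find its place again after getting lost.

Finally, \citet{dabagia2024} show that assemblies can simulate a tape as well as a finite control. Whether the use of such a memory can also be discovered from stimuli alone remains open.

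\end{document}
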